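# A SHORT PROOF OF THE UNIFORM LIMIT THEOREM FOR AUTOMATIC SPECTRAL DENSITY ESTIMATORS ON A LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main limit theorem of Vidal-Sanz (2009), in corrected form. For a linear random field with summable coefficients and a compactly supported Hölder lag window, the centred and normalized modified lag window estimator, at finitely many frequencies, is asymptotically Gaussian uniformly over compact sets of smoothing matrices. The limit is unchanged when the matrix is consistently estimated. The proof covers every dimension and needs four moments instead of eight. The classical covariance is obtained when the window is narrow relative to the truncation of the periodogram; otherwise all subsequential limits are identified. The original theorem also asserts weak convergence uniformly over all frequencies. That assertion is shown to be false, and a local version is proved in its place.

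**Keywords:** Random field, spectral density, estimated bandwidth, quadratic form, tightness.

**AMS subject classifications:** Primary 62M15; secondary 62M30, 60F17.

## 1. INTRODUCTION

Kernel estimates of the spectrum of a random field are used to look for periodicities and preferred directions in gridded data. They depend on a smoothing matrix, which in practice is computed from the same data. To justify the usual normal approximation one therefore needs a limit theorem that is uniform in that matrix.

Vidal-Sanz (2009, Theorem 3) states such a theorem for estimators built from the truncated periodogram of Robinson and Vidal-Sanz (2006). Its first part is weak convergence uniformly in the smoothing matrix, at finitely many frequencies. Its second part is weak convergence uniformly in frequency, with an estimated matrix. This paper proves the first part under weaker moment and rate conditions, after correcting the covariance. The second part cannot be proved as printed, because it is false. I prove its finite-dimensional content, and also uniform convergence on frequency neighbourhoods of the size of the bandwidth. Section 3 lists each correction and shows why it is needed.

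The original proof begins with a cumulant expansion of the covariances of the periodogram. It imports a martingale central limit theorem for sample autocovariances from Robinson and Vidal-Sanz (2006), and transfers it to the estimators through Bernstein's lemma, a Fejér approximation and an aliasing bound. Tightness is then argued from fourth moments of increments, following Bickel and Wichura (1971). This last step is delicate. The smoothing matrix has $d(d+1)/2$ free entries, so for $d\ge3$ a fourth moment bound of Lipschitz order does not meet Kolmogorov's criterion.

I know of no other proof of the uniform statement. In later work, Deb, Pourahmadi and Wu (2017) obtain asymptotic normality for nonlinear fields, and Ng and Yau (2020) obtain uniform consistency on $\mathbb Z^2$.

The proof given here treats the estimator as a quadratic form with a banded matrix and rests on one second moment inequality, Lemma 1. That inequality gives tightness in any dimension, removes the sample mean, and replaces the field by its innovations. The remaining form is asymptotically normal by Lindeberg's replacement argument, Lemma 2. The smoothed periodogram needs no separate theory, because it eventually equals the lag window estimator when the window is narrow relative to the sample. Both lemmas are proved in full, and the only limit theorems quoted are those of Lyapunov, Lévy, Cramér–Wold and Prohorov.

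The ideas behind these steps are known; the contribution is their combination.

- Lemma 1 joins Kolmogorov's chaining to Zinn's (1977) treatment of the theorem of Jain and Marcus (1975) through maps of type 2. For quadratic forms in spaces of type 2, see Adamczak, Latała and Meller (2018, Section 2.2). In place of their decoupling I use the smoothness of the $\ell^p$ norm, as in Pinelis (1994).
- The passage to the innovations is a Bartlett approximation; see Bhansali, Giraitis and Kokoszka (2007) and Giraitis and Koul (2013). Mynbaev and Darkenbayeva (2019) give a related treatment of forms with regular weights.
- Lemma 2 is a special case of a classical limit theorem; see Rotar' (1973) and Giraitis and Koul (2013, Theorem 2.2).

Section 2 defines the estimators and Section 3 states the results. The proofs are in the Appendix.

## 2. MODIFIED KERNEL ESTIMATORS

Let $\{X_t:t\in\mathbb Z^d\}$ be a real stationary field with spectral density $f$ on $\Pi^d=[-\pi,\pi]^d$, extended periodically. It is observed on a rectangle $N\subset\mathbb Z^d$ with $n_r$ sites in direction $r$ and $n=n_1\cdots n_d$ sites in total. Lags are truncated by means of a function $g$.

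**A.1.** *$\min_r n_r\to\infty$ as $n\to\infty$.*

**A.2.** *$g$ is integer valued, and for some $c<1$ we have $0\le g(x)\le cx$ for all large $x$.*

Let $\widehat\mu_n$ be the sample mean, $L_n=\{l\in\mathbb Z^d:|l_r|\le g(n_r),\ r=1,\dots,d\}$ and $n(l)=\prod_r(n_r-|l_r|)$. The sample autocovariances and the truncated periodogram are

$$c_l^*=\frac1{n(l)}\sum_{s,\,s+l\in N}(X_s-\widehat\mu_n)(X_{s+l}-\widehat\mu_n),\qquad I_g(\lambda)=(2\pi)^{-d}\sum_{l\in L_n}c_l^*e^{-il\cdot\lambda}.$$

Take a lag window $k$ and a smoothing matrix $M=m_nS$, where $m_n>0$ is deterministic and $S$ is symmetric positive definite. The *modified lag window* estimator and the *modified smoothed periodogram* are

$$\widetilde f_M(\lambda)=(2\pi)^{-d}\sum_{l\in L_n}k(M^{-1}l)\,c_l^*e^{-il\cdot\lambda},\qquad 
\widehat f_M(\lambda)=\frac{(2\pi)^d}{n}\sum_jK_M(\omega_j-\lambda)I_g(\omega_j).\tag{1}$$

Here $\omega_j=(2\pi j_1/n_1,\dots,2\pi j_d/n_d)$ with $0\le j_r<n_r$, and $K_M(u)=(2\pi)^{-d}\sum_{l\in\mathbb Z^d}k(M^{-1}l)e^{-il\cdot u}$. When $k$ is the Fourier transform of a kernel $K$, the function $K_M$ is the periodization of $\det(M)K(Mu)$. The object of study is

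$$\widetilde\nu_n(\lambda,S)=(n/m_n^d)^{1/2}\Big(\widetilde f_{m_nS}(\lambda)-E\widetilde f_{m_nS}(\lambda)\Big),$$

together with the process $\widehat\nu_n$ formed in the same way from $\widehat f$.

## 3. MAIN RESULTS

The following conditions are placed on the field, the window and the smoothing rate.

**A.3.** *$X_t=\mu+\sum_{j\in\mathbb Z^d}\beta_j\varepsilon_{t-j}$, where $\sum_j|\beta_j|<\infty$ and the $\varepsilon_t$ are i.i.d. with mean $0$, variance $1$ and $E\varepsilon_0^4<\infty$.*

**A.4.** *$k$ is real and even, vanishes outside $[-1,1]^d$, and is Hölder continuous on $\mathbb R^d$ with some exponent $\alpha\in(0,1]$.*

**A.5.** *$m_n\to\infty$ and $m_n^d/n\to0$.*

The unit variance is a normalization, under which $f(\lambda)=(2\pi)^{-d}|\sum_j\beta_je^{ij\cdot\lambda}|^2$. The hypotheses of Vidal-Sanz's Theorem 3 imply A.1 to A.5. That theorem also asks for $E\varepsilon_0^8<\infty$, $m_n^{2d}/n\to0$, polynomial growth of every $n_r$, and weighted summability of the autocovariances. None of these is needed here.

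The limit depends on the weight that the periodogram gives to lag $l$, namely $w_n(l)=n/n(l)$ for $l\in L_n$ and $w_n(l)=0$ otherwise. By A.2, $0\le w_n\le(1-c)^{-d}$ for large $n$. Limits are described along sequences of sample sizes for which

$$w_n(\lfloor m_nu\rfloor)\to w(u)\quad\text{for almost every }u\in\mathbb R^d,\tag{2}$$

with integer parts taken coordinatewise. **In the usual case, where $m_n=o(g(n_r))$ for every $r$, (2) holds along the whole sequence with $w=1$.**

In general (2) involves no loss. Every subsequence has a further subsequence on which $g(n_r)/m_n\to\rho_r$ and $m_n/n_r\to\tau_r$ in $[0,\infty]$. There (2) holds with $w(u)=\prod_r(1-\tau_r|u_r|)^{-1}$ if $|u_r|<\rho_r$ for all $r$, and $w(u)=0$ otherwise.

Write $|\cdot|$ for the maximum norm of a vector or of the entries of a matrix, and $\lambda\equiv\lambda'$ when $\lambda-\lambda'\in2\pi\mathbb Z^d$. For a function $\phi$ on a compact set, put

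$$\|\phi\|_\alpha=\sup_x|\phi(x)|+\sup_{x\ne y}\frac{|\phi(x)-\phi(y)|}{|x-y|^\alpha}.$$

**Theorem 1** *Assume A.1 to A.5, and let $\mathcal N$ be a compact set of symmetric positive definite matrices. Then, with the norm taken over $\mathcal N$,*

$$\sup_\lambda E\|\widetilde\nu_n(\lambda,\cdot)\|_{\alpha/2}^2=O(1).\tag{3}$$

*Along any sequence satisfying (2), the following hold for all $\lambda_1,\dots,\lambda_Q\in\Pi^d$.*

1. *$(\widetilde\nu_n(\lambda_q,\cdot))_{q\le Q}\to_d(G(\lambda_q,\cdot))_{q\le Q}$ in $C(\mathcal N)^Q$, where $G$ is a centred Gaussian process with*
$$Cov[G(\lambda,S),G(\lambda',S')]=f(\lambda)^2\{1(\lambda\equiv\lambda')+1(\lambda\equiv-\lambda')\}\int k(S^{-1}u)\,k(S'^{-1}u)\,w(u)\,du.\tag{4}$$

2. *If $\widehat S_n\to_pS_0$, all these matrices being symmetric positive definite, then*
$$(\widetilde\nu_n(\lambda_q,\widehat S_n))_{q\le Q}\to_d(G(\lambda_q,S_0))_{q\le Q}.$$
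*Moreover $\Delta_n(\lambda)=\widetilde\nu_n(\lambda,\widehat S_n)-\widetilde\nu_n(\lambda,S_0)$ satisfies $\sup_\lambda\Pr(|\Delta_n(\lambda)|>x)\to0$ for every $x>0$, and $\int_{\Pi^d}\Delta_n(\lambda)^2d\lambda\to_p0$.*

*If $m_n/n_r\to0$ for every $r$, as in the usual case, all these statements also hold for $\widehat\nu_n$.*

For $w=1$ and $S=S'=S_0$, the integral in (4) is the familiar $\det(S_0)\int k^2$. The next result describes the behaviour of the estimator as a function of frequency.

**Theorem 2** *Assume A.1 to A.5 and (2), and let $\widehat S_n\to_pS_0$ as in Theorem 1.*

1. *If $f$ is not identically zero and $\int k(S_0^{-1}u)^2w(u)\,du>0$, then $\sup_\lambda|\widetilde\nu_n(\lambda,\widehat S_n)|\to_p\infty$. Hence $\widetilde\nu_n(\cdot,\widehat S_n)$ has no weak limit in $C(\Pi^d)$.*

2. *For every $\lambda$ and every compact $V\subset\mathbb R^d$, the process $v\mapsto\widetilde\nu_n(\lambda+v/m_n,\widehat S_n)$ converges weakly in $C(V)$ to a centred Gaussian process with covariance*
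$$f(\lambda)^2\int\big\{\cos((v-v')\cdot u)+1(\lambda\equiv-\lambda)\cos((v+v')\cdot u)\big\}\,k(S_0^{-1}u)^2w(u)\,du.$$

*If $m_n/n_r\to0$ for every $r$, both statements also hold for $\widehat\nu_n$.*

These results depart from the printed Theorem 3 of Vidal-Sanz (2009) in three ways, each of which is forced. The examples below use Gaussian white noise, a product of Parzen windows and $\widehat S_n=S_0=I$. They satisfy the hypotheses of that theorem.

*Uniformity in frequency.* Take $d=1$, $g(x)=\lfloor x/2\rfloor$ and $m_n=n^{1/5}$. Then $w=1$, and Theorem 2 contradicts the asserted convergence in $C(\Pi^d)$. This agrees with Woodroofe and Van Ness (1967), who found that for time series the maximal normalized deviation grows like $(\log m_n)^{1/2}$.

*Constants.* The printed covariance has an extra factor $(2\pi)^d$. It also omits the correlation between $\lambda$ and $-\lambda$, although the estimator is even. It doubles the variance only on $2\pi\mathbb Z^d$, whereas (4) doubles it on $\pi\mathbb Z^d$. Finally, the printed smoothed periodogram lacks the factor $(2\pi)^d$ in (1), without which it estimates $(2\pi)^{-d}f$.

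*Width of the window.* The printed hypotheses do not imply $w=1$. With $g(x)=\lfloor\log x\rfloor$ in the example above, $w=0$ and the limit vanishes. For a second example take $d=2$, $g(x)=\lfloor x/2\rfloor$, $n_2=n_1^7$ and $m_n=n_1/4$. The two estimators coincide, by Step 5 of the proof of Theorem 1, and $w(u)=(1-|u_1|/4)^{-1}$ on the support of $k$. So without $m_n/n_r\to0$ the unweighted covariance can fail for both estimators.

## APPENDIX

Throughout, $m=m_n$, $n$ is large, and $C$ denotes constants that do not depend on $n$ or $\lambda$. For an array $a=(a_{st})_{s,t\in\mathbb Z^d}$ with finitely many nonzero entries, put

$$\Phi(a)=\sum_{s,t}a_{st}\,(\varepsilon_s\varepsilon_t-E\varepsilon_s\varepsilon_t).$$

For arrays of numbers, $\langle a,b\rangle=\sum_{s,t}a_{st}\overline{b_{st}}$ and $\|a\|_F^2=\langle a,a\rangle$.

### Part 1. Lemmas

**Lemma 1** *Let the $\varepsilon_t$ be as in A.3, and let the $a_{st}$ be complex $\alpha$-Hölder functions on a compact set $\Theta\subset\mathbb R^D$. Then*

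$$E\|\Phi(a)\|_{\alpha/2}^2\le C\sum_{s,t}\|a_{st}\|_\alpha^2,$$

*where $C$ depends only on $\Theta$, $\alpha$ and $E\varepsilon_0^4$. In particular, $E|\Phi(a)|^2\le C\|a\|_F^2$ for arrays of numbers.*

**Proof.** We may take the functions real and $\Theta$ of diameter at most $1$. The plan is to place an $\ell^p$ norm between the two Hölder norms.

For $j\ge0$, choose a point of $\Theta$ in each half-open dyadic cube of side $2^{-j}$ that meets $\Theta$. Let $x_j$ denote the point chosen in the cube containing $x$. The set of links

$$\Lambda_j=\{(x_j,y_{j+1}):x,y\in\Theta,\ |x-y|\le2^{-j}\}$$

has at most $C4^{jD}$ elements, each of length at most $3\cdot2^{-j}$. Fix $x^*\in\Theta$ and an even integer $p>4D/\alpha$, and define

$$\|\phi\|_*^p=|\phi(x^*)|^p+\sum_{j\ge0}\ \sum_{(x,y)\in\Lambda_j}2^{jp\alpha/2}|\phi(x)-\phi(y)|^p .$$

Then, for $\alpha$-Hölder $\phi$,

$$C^{-1}\|\phi\|_{\alpha/2}\le\|\phi\|_*\le C\|\phi\|_\alpha.\tag{5}$$

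The upper bound holds because $\sum_j4^{jD}2^{-jp\alpha/2}<\infty$. For the lower bound, let $2^{-j-1}<|x-y|\le2^{-j}$. The chain $\dots,x_{j+1},x_j,y_{j+1},y_{j+2},\dots$ joins $x$ to $y$ and uses two links from each $\Lambda_i$ with $i\ge j$. Hence

$$|\phi(x)-\phi(y)|\le2\sum_{i\ge j}2^{-i\alpha/2}\|\phi\|_*\le C|x-y|^{\alpha/2}\|\phi\|_*.$$

Taking $y=x^*$ also bounds $\sup|\phi|$.

Next consider the polynomial $F(z)=\|\phi+z\psi\|_*^p$, $z\in\mathbb R$. Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|\psi\|_*^2$, so

$$(F^{2/p})''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|\psi\|_*^2.$$

(If $F$ has a real zero $z_0$, then $F^{2/p}=(z-z_0)^2\|\psi\|_*^2$ and the final bound is immediate.) Expand $F^{2/p}$ at $0$ and evaluate it at a centred random variable $\zeta$ independent of $(\phi,\psi)$, which may now be random. The linear term has mean zero, and therefore

$$E\|\phi+\zeta\psi\|_*^2\le E\|\phi\|_*^2+(p-1)\,E\zeta^2\,E\|\psi\|_*^2.\tag{6}$$

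Order the finitely many sites involved and write

$$\Phi(a)=\sum_t(\varepsilon_t^2-1)a_{tt}+\sum_t\varepsilon_tY_t,\qquad Y_t=\sum_{s<t}\varepsilon_s(a_{st}+a_{ts}).$$

Applying (6) term by term to each of these three sums gives $E\|\Phi(a)\|_*^2\le C\sum_{s,t}\|a_{st}\|_*^2$. Now use (5). ■

**Lemma 2** *Assume A.3 and A.5. Let $a=a^{(n)}$ be real symmetric arrays such that, for a fixed $R$,*

$$|a_{st}|\le C(nm^d)^{-1/2}\,1(s,t\in N,\ |t-s|\le Rm).$$

*If $2\|a\|_F^2\to\sigma^2$, then $\Phi(a)$ converges in distribution to a centred normal variable with variance $\sigma^2$.*

**Proof.** Since $\sum_ta_{tt}^2=O(m^{-d})$, Lemma 1 allows us to delete the diagonal.

Replace the $\varepsilon_t$, $t\in N$, one at a time by independent standard normal variables $\eta_t$. At site $t$ the form changes from $U+\varepsilon_tW$ to $U+\eta_tW$, where $(U,W)$ is independent of $(\varepsilon_t,\eta_t)$. Here $W=2\sum_sa_{st}\zeta_s$, each $\zeta_s$ being $\varepsilon_s$ or $\eta_s$, so

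$$EW^4\le C\Big(\sum_sa_{st}^2\Big)^2\le Cn^{-2}.$$

The first two moments of $\varepsilon_t$ and $\eta_t$ agree. By Taylor's formula, the characteristic function at $z$ therefore changes by at most $C|z|^3E|W|^3\le C|z|^3n^{-3/2}$. The total change over the $n$ sites tends to zero.

After diagonalization, the Gaussian form has the law of $\sum_{j=1}^n\chi_j(\eta_j^2-1)$, where the $\chi_j$ are the eigenvalues of $a$. Its variance is $2\|a\|_F^2$, and

$$\max_j|\chi_j|\le\max_s\sum_t|a_{st}|\le C(m^d/n)^{1/2}\to0.$$

Thus $\sum_j|\chi_j|^3\to0$. The claim follows from Lyapunov's theorem, or from Chebyshev's inequality if $\sigma=0$. ■

### Part 2. Main Proofs

**Proof of Theorem 1**

The estimators do not depend on $\mu$, so take $\mu=0$. Put $\Theta=\mathcal N$ and $h_\theta(u)=k(S^{-1}u)$ for $\theta=S$. By A.4, compactness and the identity $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$, this family has the following property.

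**(H)** *$h_\theta(u)$ is $\alpha$-Hölder in $(\theta,u)\in\Theta\times\mathbb R^d$, vanishes for $|u|>R$ with $R$ fixed, and satisfies $h_\theta(-u)=\overline{h_\theta(u)}$.*

Steps 1 to 3 use the window only through (H). Complex values are allowed for the sake of Theorem 2.

*Step 1. Tightness.* Define the Hermitian array

$$A_{st}=(nm^d)^{-1/2}\,w_n(t-s)\,h_\theta\Big(\frac{t-s}m\Big)\,e^{-i(t-s)\cdot\lambda}\,1(s,t\in N).$$

As functions of $\theta$, its entries satisfy

$$\|A_{st}\|_\alpha\le C(nm^d)^{-1/2}\,1(s,t\in N,\ |t-s|\le Rm).\tag{7}$$

Let $P$ be the centring matrix on $N$, with entries $1(s=t)-1/n$, and put $B=PAP$. By (1),

$$(2\pi)^d(n/m^d)^{1/2}\widetilde f_{mS}(\lambda)=\sum_{s,t}A_{st}(X_s-\widehat\mu_n)(X_t-\widehat\mu_n)=\sum_{s,t}B_{st}X_sX_t.$$

Each of the $n^2$ entries of $B-A$ is the overall average of $A$ minus a row average and a column average. By (7), each such average has norm at most $Cn^{-1}(m^d/n)^{1/2}$. Therefore

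$$\sum_{s,t}\|A_{st}\|_\alpha^2\le C,\qquad\sum_{s,t}\|B_{st}-A_{st}\|_\alpha^2\le Cm^d/n\to0.\tag{8}$$

Let $(T_{jj'}a)_{st}=a_{s+j,\,t+j'}$ denote a shifted array. Substituting the series in A.3, which converges absolutely almost surely, gives

$$(2\pi)^d\,\widetilde\nu_n(\lambda,\cdot)=\sum_{j,j'}\beta_j\beta_{j'}\,\Phi(T_{jj'}B).\tag{9}$$

Shifts only relabel entries. So Minkowski's inequality, Lemma 1 and (8) yield

$$\big(E\|\widetilde\nu_n(\lambda,\cdot)\|_{\alpha/2}^2\big)^{1/2}\le C\Big(\sum_j|\beta_j|\Big)^2,$$

which is (3). Closed balls of $\|\cdot\|_{\alpha/2}$ are compact in $C(\Theta)$ by the Arzelà–Ascoli theorem. Hence $(\widetilde\nu_n(\lambda_q,\cdot))_{q\le Q}$ is tight.

*Step 2. Reduction to the innovations.* Fix $\lambda$ and $\theta$. A fixed shift acts on $A$ asymptotically as a phase:

$$\|T_{jj'}A-e^{i(j-j')\cdot\lambda}A\|_F\to0.\tag{10}$$

To check this, put $l=t-s$ and $l'=l+j'-j$. The squared norm equals

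$$\frac1{nm^d}\sum_{s,t}\Big|w_n(l')h_\theta(l'/m)\,1(s+j,\,t+j'\in N)-w_n(l)h_\theta(l/m)\,1(s,t\in N)\Big|^2 .$$

The terms are bounded, and $O(nm^d)$ of them are nonzero. The nonzero terms are of three kinds.

- If the two indicators differ, then $s$ or $t$ is within a bounded distance of a face of $N$. There are $O(nm^d\sum_rn_r^{-1})$ such terms.
- If exactly one of $l,l'$ lies in $L_n$, then some $l_r$ is within a bounded distance of $\pm g(n_r)$. There are $O(nm^{d-1})$ such terms.
- In every other term the difference is $O(m^{-\alpha}+\sum_rn_r^{-1})$, by (H) and because $\prod_r(1-|x_r|)^{-1}$ is Lipschitz on $[-c,c]^d$.

This proves (10). Since $\sum_{j,j'}\beta_j\beta_{j'}e^{i(j-j')\cdot\lambda}=(2\pi)^df(\lambda)$, formula (9) and Lemma 1 give

$$\big(E|\widetilde\nu_n(\lambda,\theta)-f(\lambda)\Phi(A)|^2\big)^{1/2}\le C\sum_{j,j'}|\beta_j\beta_{j'}|\,\|T_{jj'}B-e^{i(j-j')\cdot\lambda}A\|_F\to0,\tag{11}$$

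by (8), (10) and dominated convergence.

*Step 3. The Gaussian limit.* Let $A'$ be the array for $(\lambda',\theta')$. Suppose first that $\lambda\equiv\lambda'$. There are $n(l)$ pairs in $N$ at lag $l\in L_n$, and $n(l)w_n(l)^2=nw_n(l)$. By (2) and dominated convergence,

$$\langle A,A'\rangle=m^{-d}\sum_lw_n(l)\,h_\theta(l/m)\overline{h_{\theta'}(l/m)}\to\int h_\theta\overline{h_{\theta'}}\,w .$$

If $\lambda\not\equiv\lambda'$, choose $j$ with $e^{ij\cdot(\lambda-\lambda')}\ne1$. By (8) and (10),

$$\langle A,A'\rangle=\langle T_{j0}A,T_{j0}A'\rangle=e^{ij\cdot(\lambda-\lambda')}\langle A,A'\rangle+o(1),$$

so $\langle A,A'\rangle\to0$.

The conjugate array $\overline{A'}$ has the same form as $A'$, with $-\lambda'$ and $\overline{h_{\theta'}}$ in place of $\lambda'$ and $h_{\theta'}$. Since $2\langle\operatorname{Re}A,\operatorname{Re}A'\rangle=\operatorname{Re}\{\langle A,A'\rangle+\langle A,\overline{A'}\rangle\}$, we obtain

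$$2\langle\operatorname{Re}A,\operatorname{Re}A'\rangle\to\operatorname{Re}\int\Big\{1(\lambda\equiv\lambda')\,h_\theta\overline{h_{\theta'}}+1(\lambda\equiv-\lambda')\,h_\theta h_{\theta'}\Big\}\,w.\tag{12}$$

As $A$ is Hermitian, $\operatorname{Re}A$ is symmetric and $\Phi(A)=\Phi(\operatorname{Re}A)$. By (7) and (12), Lemma 2 applies to every fixed real linear combination of the arrays $\operatorname{Re}A$ belonging to finitely many pairs $(\lambda,\theta)$.

The Cramér–Wold device and (11) now show that the finite-dimensional distributions of $\widetilde\nu_n$ have centred Gaussian limits. Their covariance is $f(\lambda)f(\lambda')$ times the limit in (12). This is (4), because $f$ is even and periodic. With Step 1 and Prohorov's theorem, part 1 follows.

*Step 4. The estimated matrix.* Take for $\mathcal N$ a compact neighbourhood of $S_0$ among the symmetric positive definite matrices. With probability tending to one $\widehat S_n\in\mathcal N$, and then, for all $\lambda$,

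$$|\Delta_n(\lambda)|\le\|\widetilde\nu_n(\lambda,\cdot)\|_{\alpha/2}\,|\widehat S_n-S_0|^{\alpha/2}.$$

By (3), the first factor is bounded in probability uniformly in $\lambda$. By (3) and Fubini's theorem, the integral of its square over $\Pi^d$ is also bounded in probability. The second factor is $o_p(1)$. Together with part 1, this proves part 2.

*Step 5. The smoothed periodogram.* Expanding $K_M$ and $I_g$ in (1) gives

$$\widehat f_M(\lambda)=(2\pi)^{-d}\sum_{l\in L_n}\ \sum_{|l'|\le Rm}k(M^{-1}l')\,c_l^*\,e^{il'\cdot\lambda}\cdot\frac1n\sum_je^{-i(l+l')\cdot\omega_j}.$$

The last average is $1$ if $n_r$ divides $l_r+l'_r$ for every $r$, and $0$ otherwise. When $Rm+g(n_r)<n_r$ for every $r$, only $l'=-l$ contributes. In that case $\widehat f_{mS}(\lambda)=\widetilde f_{mS}(\lambda)$ for all $\lambda$ and all $S\in\mathcal N$. By A.2, this happens for all large $n$ if $m/n_r\to0$ for every $r$. ■

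**Proof of Theorem 2**

For part 1, the continuous function $f$ is bounded away from zero on some open subset of $\Pi^d$. For any $Q$, choose $\lambda_1,\dots,\lambda_Q$ in that set with $\lambda_q\not\equiv\pm\lambda_{q'}$ for $q\ne q'$. By (4), the variables $G(\lambda_q,S_0)$ are independent, with variances at least some $\sigma_0^2>0$ that does not depend on $Q$. For $x>0$ and a standard normal $\eta$, Theorem 1 gives

$$\limsup_n\Pr\Big(\sup_\lambda|\widetilde\nu_n(\lambda,\widehat S_n)|\le x\Big)\le\Pr(\sigma_0|\eta|\le x)^Q.$$

Now let $Q\to\infty$.

For part 2, take $\mathcal N$ as in Step 4, $\Theta=V\times\mathcal N$ and $h_{(v,S)}(u)=k(S^{-1}u)e^{-iv\cdot u}$. This family satisfies (H), and the process that it defines through (9) is $Z_n(v,S)=\widetilde\nu_n(\lambda+v/m,S)$. By Steps 1 to 3, $E\|Z_n\|_{\alpha/2}^2=O(1)$, and $Z_n$ converges weakly in $C(\Theta)$ to a centred Gaussian process. At $S=S'=S_0$, formula (12) multiplied by $f(\lambda)^2$ gives the stated covariance. Finally, on the event $\widehat S_n\in\mathcal N$,

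$$\sup_{v\in V}|Z_n(v,\widehat S_n)-Z_n(v,S_0)|\le\|Z_n\|_{\alpha/2}\,|\widehat S_n-S_0|^{\alpha/2}=o_p(1).$$

The statements for $\widehat\nu_n$ follow from Step 5. ■

## REFERENCES

[1] Adamczak, R., R. Latała and R. Meller (2018): Hanson–Wright inequality in Banach spaces. arXiv:1811.00353.

[2] Bhansali, R. J., L. Giraitis and P. S. Kokoszka (2007): Approximations and limit theory for quadratic forms of linear processes. *Stochastic Processes and their Applications*, **117**, 71-95.

[3] Bickel, P. J. and M. J. Wichura (1971): Convergence criteria for multiparameter stochastic processes and some applications. *Annals of Mathematical Statistics*, **42**, 1656-1670.

[4] Deb, S., M. Pourahmadi and W. B. Wu (2017): An asymptotic theory for spectral analysis of random fields. *Electronic Journal of Statistics*, **11**, 4297-4322.

[5] Giraitis, L. and H. L. Koul (2013): On asymptotic distributions of weighted sums of periodograms. *Bernoulli*, **19**, 2389-2413.

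[6] Jain, N. C. and M. B. Marcus (1975): Central limit theorems for $C(S)$-valued random variables. *Journal of Functional Analysis*, **19**, 216-231.

[7] Mynbaev, K. and G. Darkenbayeva (2019): Weak convergence of linear and quadratic forms and related statements on $L_p$-approximability. *Journal of Mathematical Analysis and Applications*, **473**, 1305-1319.

[8] Ng, W. L. and C. Y. Yau (2020): Asymptotic spectral theory for spatial data. arXiv:2005.13274.

[9] Pinelis, I. (1994): Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679-1706.

[10] Robinson, P. M. and J. M. Vidal-Sanz (2006): Modified Whittle estimation of multilateral models on a lattice. *Journal of Multivariate Analysis*, **97**, 1090-1120.

[11] Rotar', V. I. (1973): Some limit theorems for polynomials of second degree. *Theory of Probability and its Applications*, **18**, 499-507.

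[12] Vidal-Sanz, J. M. (2009): Automatic spectral density estimation for random fields on a lattice via bootstrap. *TEST*, **18**, 96-114. Statements are cited from Working Paper 07-26, Universidad Carlos III de Madrid, as corrected in 2009.

[13] Woodroofe, M. B. and J. W. Van Ness (1967): The maximum deviation of sample spectral densities. *Annals of Mathematical Statistics*, **38**, 1558-1569.

[14] Zinn, J. (1977): A note on the central limit theorem in Banach spaces. *Annals of Probability*, **5**, 283-286.
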